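# A SHORT PROOF OF THE SEMILOCAL CONVERGENCE OF NEWTON'S METHOD FOR ANALYTIC OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that Newton's method for an analytic operator converges, with the error bounds stated by Argyros. The assumptions are that the scalar majorizing sequence increases to a finite limit $t^*$, and that the closed ball of radius $t^*$ about the initial point lies in the domain. One substitution in a power series yields both the bounds and an exact test for the existence of $t^*$. The condition proposed by Argyros does not guarantee that $t^*$ exists; we give a counterexample and a valid replacement.

**A.M.S. (MOS) Subject Classification Codes.** 65J15, 65H10, 47J25.

**Key Words and Phrases.** Newton's method, Banach space, analytic operator, majorant series, semilocal convergence.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $D\subseteq X$ be open and convex, and let $F\colon D\to Y$ be analytic. We seek a solution $x^*$ of

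$$F(x)=0 \tag{1}$$

as the limit of the Newton iterates

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0). \tag{2}$$

Kantorovich's theory [6] needs bounds on a whole ball. Smale [9] showed that for analytic operators the Taylor coefficients at $x_0$ suffice, and Wang and Zhao [10] allowed general bounds on these coefficients; see also [11]. We treat the main result, Theorem 2, of Argyros [1], the opening article of the July 2003 issue of the *Southwest Journal of Pure and Applied Mathematics*. It compares (2) with a scalar sequence $\{t_n\}$. Its hypotheses and conclusions involve the limit $t^*$ of that sequence, whose existence is supposed to follow from an inequality $h_0\le\delta$.

This implication is false. In Example 1 the inequality holds and (1) has no solution, so the theorem cannot be proved with $h_0\le\delta$ as its only smallness assumption. We prove all its conclusions whenever $\{t_n\}$ does increase to a finite limit $t^*$ and $\overline U(x_0,t^*)\subseteq D$, without using that inequality (Theorem 2). We also determine exactly when $t^*$ exists (Theorem 1). A misprint in the recursion of [1] is dealt with in Remark 1.

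Both proofs rest on moving the centre of a power series by one Newton step. They need no integral remainder, no separate estimate of the residual, no nested balls, and no convexity analysis or closed formula for $\{t_n\}$. The closest earlier argument is that in Malajovich [7, Theorem 5.3], in the tradition of Shub and Smale [8]. Remark 3 says what is taken from there and what is simplified.

## 2. Semilocal Convergence of Newton's Method

Given non-negative numbers $\eta$ and $\gamma_j$ $(j\ge2)$, set

$$g(t)=\sum_{j\ge2}\gamma_jt^j,\qquad \varphi(t)=t-\eta-g(t), \tag{3}$$

$$t_0=0,\qquad t_{n+1}=t_n-\frac{\varphi(t_n)}{\varphi'(t_n)}. \tag{4}$$

We say that *$t^*$ exists* if $g'(t_n)<1$ for all $n$ and $\{t_n\}$ is non-decreasing with finite limit $t^*$.

If $\eta=0$ or $g\equiv0$, then $t_n=\eta$ for $n\ge1$, and both theorems below are immediate: either $x_0$ solves (1), or $F$ is affine and $x_1$ does. In the proofs and remarks we therefore take $\eta>0$ and $g\not\equiv0$.

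As long as $\varphi'(t_n)>0$, write

$$\frac{\varphi(t_n+s)}{\varphi'(t_n)}=s-\eta_n-g_n(s),\qquad \eta_n=t_{n+1}-t_n,\qquad \ell_n=g_n'(\eta_n). \tag{5}$$

Here $g_n$ is a non-zero power series with non-negative coefficients and no terms of degree below two. Note that $\eta_0=\eta$ and $g_0=g$. Substituting $\eta_n+s$ for $s$ gives $\varphi(t_{n+1}+s)/\varphi'(t_n)=s-g_n(\eta_n+s)$. Hence

$$\varphi'(t_{n+1})=(1-\ell_n)\,\varphi'(t_n), \tag{6}$$

and, if $\ell_n<1$,

$$\eta_{n+1}+g_{n+1}(s)=\frac{g_n(\eta_n+s)-\ell_ns}{1-\ell_n}. \tag{7}$$

In particular $\eta_{n+1}=g_n(\eta_n)/(1-\ell_n)>0$.

The first result concerns the scalar sequence alone. Theorem 2 does not depend on it, but it makes the hypothesis of Theorem 2 easy to check.

**Theorem 1.** *Suppose that for some $\delta\in[0,1]$ and $r\ge\eta$*

$$(1+\delta)\,g(r)\le2\delta\,(r-\eta). \tag{8}$$

*Then $t^*$ exists, $t^*\le r$, and*

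$$0\le t_{n+2}-t_{n+1}\le\frac\delta2\,(t_{n+1}-t_n)\quad(n\ge0),\qquad t^*\le\frac{2\eta}{2-\delta}. \tag{9}$$

*Conversely, if $t^*$ exists, then (8) holds with $\delta=1$ and $r=t^*$.*

*Proof.* Put $c=2\delta/(1+\delta)\le1$ and $r_n=r-t_n$. We show that (8) reproduces itself, that is,

$$\varphi'(t_n)>0,\qquad \eta_n\le r_n,\qquad g_n(r_n)\le c\,(r_n-\eta_n) \tag{10}$$

for all $n$. For $n=0$ this is the hypothesis. Assume (10), and let $s=r_n-\eta_n=r_{n+1}$. Then $s>0$ because $g_n(r_n)>0$, and the binomial theorem gives

$$\ell_ns<g_n(\eta_n+s)\le cs .$$

So $\ell_n<1$, and $\varphi'(t_{n+1})>0$ by (6). By (7),

$$\eta_{n+1}+g_{n+1}(s)\le\frac{c-\ell_n}{1-\ell_n}\,s\le cs .$$

Thus $\eta_{n+1}\le s$ and $g_{n+1}(s)\le c(s-\eta_{n+1})$, which completes the induction. Hence $t^*$ exists and $t^*\le r$.

For the rate (9), observe that for $j\ge2$

$$(\eta_n+s)^j\ge\eta_n^j+j\eta_n^{j-1}s+\binom j2\eta_n^{j-2}s^2\ge2j\,\eta_n^{j-1}s,$$

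by the arithmetic–geometric mean inequality and $4\binom j2\ge j^2$. Therefore $2\ell_ns\le g_n(r_n)\le cs$, that is, $\ell_n\le\delta/(1+\delta)$. Since $g_n(\eta_n)\le\ell_n\eta_n/2$ term by term,

$$\eta_{n+1}\le\frac{\ell_n}{1-\ell_n}\cdot\frac{\eta_n}2\le\frac\delta2\,\eta_n .$$

Summing the geometric series gives the bound on $t^*$.

Conversely, if $t^*$ exists, then $\eta+g(t_n)-t_n=\varphi'(t_n)\eta_n\le\eta_n\to0$. Monotone convergence gives $g(t^*)\le t^*-\eta$. Theorem 1 is proved. $\square$

The main result comes from making the same substitution in $F$. We write $\overline U(x_0,t)$ for the closed ball, and $\|F^{(j)}(x)\|$ for the norm of the symmetric $j$-linear map $F^{(j)}(x)$.

**Theorem 2.** *Let $F\colon D\to Y$ be analytic, and let $x_0\in D$ satisfy $F'(x_0)^{-1}\in L(Y,X)$ and*

$$\|F'(x_0)^{-1}F(x_0)\|\le\eta,\qquad \Big\|\frac{F'(x_0)^{-1}F^{(j)}(x_0)}{j!}\Big\|\le\gamma_j\quad(j\ge2). \tag{11}$$

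*Suppose that $t^*$ exists and that $\overline U(x_0,t^*)\subseteq D$. Then the iterates (2) are defined, lie in $\overline U(x_0,t^*)$, and converge to a solution $x^*\in\overline U(x_0,t^*)$ of (1). For all $n\ge0$,*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad \|x_n-x^*\|\le t^*-t_n. \tag{12}$$

*Proof.* For symmetric $j$-linear maps $A_j$, write $\sum A_jh^j\ll\sum a_js^j$ if $\|A_j\|\le a_j$ for every $j$. The $t_n$ increase strictly and $g'(t_n)<1$. So $g$ converges on $[0,t^*)$, $g_n$ converges on $[0,t^*-t_n)$, and $\ell_n<1$ by (6).

We prove by induction that $\|x_n-x_0\|\le t_n$, that $F'(x_n)$ is invertible, and that

$$F'(x_n)^{-1}F(x_n+h)=h-d_n-G_n(h)\quad(\|h\|<t^*-t_n),\qquad \|d_n\|\le\eta_n,\quad G_n\ll g_n. \tag{13}$$

For $n=0$ this is the Taylor expansion at $x_0$, with the bounds (11). It is valid on the whole open ball by the identity theorem.

Assume the claim for $n$. Taking $h=0$ shows that $x_{n+1}=x_n+d_n$, so $\|x_{n+1}-x_0\|\le t_{n+1}$. Substitute $d_n+h$ for $h$:

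$$F'(x_n)^{-1}F(x_{n+1}+h)=h-G_n(d_n+h)\qquad(\|h\|<t^*-t_{n+1}). \tag{14}$$

Expand each term of $G_n(d_n+h)$ by the binomial theorem. Absolute convergence allows us to collect powers of $h$, and we get $G_n(d_n+h)\ll g_n(\eta_n+s)$.

Let $L_nh$ be the linear term of this series, so that $\|L_n\|\le\ell_n<1$. By (14), $F'(x_n)^{-1}F'(x_{n+1})=I-L_n$. By the Neumann series, this operator has an inverse of norm at most $1/(1-\ell_n)$. Applying the inverse to (14) gives the expansion (13) for $n+1$, with

$$d_{n+1}+G_{n+1}(h)=(I-L_n)^{-1}\big[G_n(d_n+h)-L_nh\big]\ll\frac{g_n(\eta_n+s)-\ell_ns}{1-\ell_n}. \tag{15}$$

By (7), the right side is $\eta_{n+1}+g_{n+1}(s)$. This completes the induction.

The inequality $\|d_n\|\le\eta_n$ is the first bound in (12). Summing it shows that $x_n$ converges to some $x^*\in\overline U(x_0,t^*)$ and gives the second bound. Finally, $F$ and $F'$ are continuous at $x^*\in D$, so $F(x^*)=-\lim F'(x_n)d_n=0$. Theorem 2 is proved. $\square$

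## 3. Comparison with Earlier Results

**Remark 1.** We check that Theorem 2 gives the bounds of [1]. Put

$$R(t,e)=g(t+e)-g(t)-g'(t)e=e^2\int_0^1(1-\theta)\,g''(t+\theta e)\,d\theta .$$

By (5)–(7),

$$\eta_{n+1}=\frac{R(t_n,\eta_n)}{1-g'(t_{n+1})}.$$

This is the recursion that the estimates [1, (23)–(25)] produce. Its numerators are positive, so monotonicity of $\{t_n\}$ forces $g'(t_n)<1$. Thus the existence of $t^*$ in our sense is just the monotone convergence asserted in [1, Theorem 1].

As printed, [1, (4)] lacks one factor $t_{n+1}-t_n$. It defines a sequence $\tau_n$ whose increments $e_n=\tau_{n+1}-\tau_n$ satisfy

$$\tau_0=0,\qquad e_0=\eta,\qquad e_ne_{n+1}=\frac{R(\tau_n,e_n)}{1-g'(\tau_{n+1})}.$$

This reading is covered too. Suppose that $\tau_n$ increases to a limit $\tau^*\le1$; the printed [1, (3), (6)] force $\tau^*\le2\eta<1$. The denominators are again positive, and $g'$ and $R$ increase in each variable. So, if $\eta_k\le e_k$ for all $k\le n$, then $g'(t_{n+1})\le g'(\tau_{n+1})<1$ and

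$$\eta_{n+1}\le e_ne_{n+1}\le e_{n+1}.$$

Hence $t^*$ exists and $t^*-t_n\le\tau^*-\tau_n$ for all $n$. Theorem 2 therefore holds with $\tau_n,\tau^*$ in place of $t_n,t^*$.

**Remark 2.** The hypothesis $h_0\le\delta$ of [1] appears in two versions. The one printed in [1, (3)] reads, for $\eta<1$,

$$\frac{2g(\eta)}{\eta^2}+\delta\Big(\frac1{(1-\eta)^2}-1\Big)\le\delta. \tag{16}$$

The one obtained from the definition of $h_n$ in [1, (8)], evidently the intended one, is

$$\frac{2g(\eta)}{\eta}+\delta\,g'(\eta)\le\delta. \tag{17}$$

Inequality (17) controls only the ratio $\eta_1/\eta_0$. To pass to later steps, [1, (11)] asserts that $h_k\le h_0$, and this can fail. Condition (8), by contrast, is inherited at every step. When $g(t)=\gamma_2t^2$, computing a discriminant shows that (8) has a solution $r$ exactly when (17) holds. When $\delta=1$, it says that $\varphi$ has a non-negative zero, which is the type of condition used in [10].

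**Remark 3.** No novelty is claimed for the statement of Theorem 2, which belongs to the theory of [10], [11]. The simplest earlier proofs known to us are of two kinds.

(a) Ferreira and Svaiter [3], [4] study the scalar iteration first. They then bound the inverse derivative, bound the linearization error by integration, and show that suitable regions are mapped into one another. The proof in [1] has the same plan. The results of [3], [4] also cover non-analytic operators, uniqueness and quadratic rates, which we do not address.

(b) Malajovich [7, proof of Theorem 5.3] treats $\gamma_j=\gamma^{j-1}$ by bounding all normalized derivatives at each iterate. This is the induction hypothesis (13), and the credit for it belongs to that line of work; compare the domination theorem of [8]. In [7] it is propagated by separate estimates for the inverse, the residual and the higher derivatives, and $\{t_n\}$ is handled through a closed formula.

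Here those three estimates become the single line (15), for arbitrary $\gamma_j$. The scalar theory comes from evaluating the same formula (7) at the point $s=r_{n+1}$; we have not seen this argument elsewhere. The method of majorant series goes back to Cauchy and is applied to Smale's theory in [5]. That a Newton step can be written with sums and products alone is also the basis of [2].

Our last item shows that neither (16) nor (17) can replace the existence of $t^*$.

**Example 1.** Take $X=Y=D=\mathbf R$, $x_0=0$, $\delta=1$, and

$$F(x)=x-\tfrac15-5^7x^{10}. \tag{18}$$

Then $F'(0)=1$, $\eta=1/5$ and $g(t)=5^7t^{10}$, so $g(\eta)=1/125$ and $g'(\eta)=2/5$. The left sides of (16) and (17) equal

$$\frac25+\frac9{16}=\frac{77}{80}\qquad\text{and}\qquad\frac2{25}+\frac25=\frac{12}{25}.$$

Both conditions hold, and every ball lies in $D$. With $y=5x$, however,

$$-5F(x)=1-y+\frac{y^{10}}{25}.$$

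This function attains its minimum where $y^9=5/2$. The minimum value is $1-9y/10$, which is positive because $(10/9)^9>5/2$. So (1) has no solution.

The inequality $h_k\le h_0$ already fails for $k=1$. Indeed $t_2=16/75$, and

$$h_1\ge g'(t_2)=\frac25\Big(\frac{16}{15}\Big)^9\ge\frac{16}{25}>\frac{12}{25}=h_0 .$$
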